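# Inverse problems for monotone vector variational inequalities without compactness: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebestreit, Khan and Tammer proved that the regularized output least-squares problem for a monotone vector variational inequality is solvable if the constraint set is norm compact. They proposed to replace compactness by coercivity. We determine exactly when this is possible in a reflexive state space $X$. The identification problem is solvable for all uniformly coercive monotone models if and only if every bounded linear operator from $X$ into the ordered image space $Y$ is completely continuous on the constraint set for the order-unit seminorm. For a normal solid cone, this holds for all $X$ and all constraint sets precisely when $Y$ has the Schur property. If coercivity is weakened to solvability of the direct problem for one parameter, exactly one further condition is needed: subsets of the constraint set that are bounded in the observation space must be bounded in $X$. Both criteria extend to vector quasi-variational inequalities with weakly Mosco continuous constraints. We also treat a Markowitz problem with a continuum of assets and scenarios.

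**Keywords.** Parameter identification, vector variational inequality, vector quasi-variational inequality, coercivity, Schur property.

**2020 Mathematics Subject Classification.** 49J40, 49N45, 65J20, 90C29.

## 1. Introduction

The coefficients of a variational model often have to be recovered from an observed state. For scalar variational and quasi-variational inequalities this problem is well studied, see [10, 14], and see [3] for noncoercive linear problems. In particular, Migórski, Khan and Zeng [17] obtained optimal parameters for uniformly coercive monotone quasi-variational inequalities in reflexive spaces, with no compactness of the constraint set. For vector variational inequalities, which go back to Giannessi [9], the identification problem was introduced by Hebestreit, Khan and Tammer [12].

Let $C$ be a closed convex subset of a reflexive Banach space $X$, and let the Banach space $Y$ be ordered by a closed convex solid cone $K$. Let $A$ be a set of parameters and $F:A\times X\to L(X,Y)$. For $a\in A$, the direct problem asks for $x\in C$ with
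$$\langle F(a,x),y-x\rangle_Y\notin-\operatorname{int}K\quad\text{for all }y\in C. \tag{1.1}$$
Given $E:A\times C\rightrightarrows C$, its quasi-variational version asks for $x\in E(a,x)$ with
$$\langle F(a,x),y-x\rangle_Y\notin-\operatorname{int}K\quad\text{for all }y\in E(a,x). \tag{1.2}$$
In either case we write $\mathcal S(a)$ for the solution set. For a datum $z$ in an observation space $Z\supseteq X$, a regularizer $R$ and $\kappa>0$, the identification problem is to minimize over $A$ the functional
$$J_\kappa(a):=\inf_{x\in\mathcal S(a)}\tfrac12\|x-z\|_Z^2+\kappa R(a),\qquad \inf\emptyset:=+\infty. \tag{1.3}$$

Theorem 3.1 of [12] gives a minimizer if $F$ is $K$-monotone and $v$-hemicontinuous in $x$, continuous in $a$, and $C$ is norm compact. In infinite dimensions the last assumption excludes even balls. The conclusion of [12] proposes to replace it by coercivity.

In view of the scalar theory one might expect this always to succeed. We show that it does not, and that the answer is governed by the following two conditions. Here $|\cdot|_e$ is the order-unit seminorm of a point $e\in\operatorname{int}K$.

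- **(C1)** If $T\in L(X,Y)$ and $x_n\rightharpoonup x$ in $C$, then $|T(x_n-x)|_e\to0$.
- **(C2)** Every subset of $C$ that is bounded in $Z$ is bounded in $X$.

Our main result, Theorem 3.1, concerns models with the monotonicity and continuity properties just listed. Problem (1.3) is solvable for all uniformly coercive models if and only if (C1) holds. It is solvable for all models with some non-empty $\mathcal S(a)$ if and only if (C1) and (C2) hold. Thus, for bounded $C$, condition (C1) is the exact replacement for compactness in [12, Theorem 3.1].

The main work lies in the necessity. Whenever one of the conditions fails, we construct a one-parameter family of convex vector optimization problems, on the given set and with the given cone, for which $J_\kappa$ has no minimizer. If (C1) fails and $X$ is a Hilbert space, the operators are uniformly Lipschitz and uniformly strongly monotone. If (C1) fails and $X$ is compactly embedded in $Z$, existence fails for a whole ball of data. We know of no earlier necessary condition for this identification problem.

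The sufficiency proofs adapt known techniques. Complete continuity of the operator values already plays a role in the existence theory for the direct problem, see Daniilidis and Hadjisavvas [4]. For moving constraints we follow the fixed-point scheme of [14, 17]. A related scalar closedness result is [13, Proposition 2.7].

## 2. Notations and preliminaries

**2.1. Notations.** All spaces are real. The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. For $T\in L(X,Y)$ we write both $Th$ and $\langle T,h\rangle_Y$. The following is assumed throughout.

- **(A1)** $X$ is a reflexive Banach space, continuously and injectively embedded in the Banach space $Z$. The set $C\subseteq X$ is non-empty, closed and convex. $Y$ is a Banach space, and $K\neq Y$ is a closed convex cone in $Y$ with non-empty interior.

Fix $e\in\operatorname{int}K$ and put
$$\Lambda:=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }K,\ \lambda(e)=1\},\qquad \xi(y):=\max_{\lambda\in\Lambda}\lambda(y),\qquad |y|_e:=\max_{\lambda\in\Lambda}|\lambda(y)|.$$
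The set $\Lambda$ is non-empty, bounded and weak\* compact. The function $\xi$ is the scalarizing functional of [8]. It is continuous and sublinear, and
$$y\in-\operatorname{int}K\iff\xi(y)<0,\qquad \xi(y+te)=\xi(y)+t,\qquad|\xi(y)-\xi(y')|\le|y-y'|_e.$$
The unit ball of the continuous seminorm $|\cdot|_e$ is $(K-e)\cap(e-K)$. Different choices of $e$ give equivalent seminorms. The cone is *normal* if this ball is bounded, that is, if $|\cdot|_e$ is equivalent to the norm of $Y$. The space $Y$ has the *Schur property* if its weakly convergent sequences converge in norm.

For $G:X\to L(X,Y)$ and a convex set $V\subseteq X$, let
$$\operatorname{Sol}(G,V):=\{x\in V\mid \xi(\langle Gx,y-x\rangle_Y)\ge0\text{ for all }y\in V\}.$$
For $\lambda\in\Lambda$, we denote by $\lambda G:X\to X^*$ the mapping $x\mapsto\lambda\circ Gx$. Scalar problems correspond to $Y=\mathbb R$, $K=[0,\infty)$ and $e=1$.

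**2.2. Preliminaries.**

**Definition 2.1.** A mapping $G:X\to L(X,Y)$ is *$K$-monotone* if $\langle Gx-Gy,x-y\rangle_Y\in K$ for all $x,y\in X$. It is *$v$-hemicontinuous* if $\langle G(x+ty),h\rangle_Y\to\langle Gx,h\rangle_Y$ as $t\downarrow0$, for all $x,y,h\in X$. An operator $T\in L(X,Y)$ is *$K$-completely continuous on $C$* if $|T(x_n-x)|_e\to0$ whenever $x_n\rightharpoonup x$ in $C$.

The first two lemmas are standard; compare [15] for the first.

**Lemma 2.1.** *If $V$ is convex, then $\operatorname{Sol}(G,V)=\bigcup_{\lambda\in\Lambda}\operatorname{Sol}(\lambda G,V)$.*

*Proof.* The inclusion "$\supseteq$" follows from $\lambda\le\xi$. If $x\in\operatorname{Sol}(G,V)$, then the convex set $\langle Gx,V-x\rangle_Y$ contains $0$ and misses $-\operatorname{int}K$. Separation gives a non-zero functional that is non-negative on this set and on $K$. It is positive at $e$, so a positive multiple of it lies in $\Lambda$. $\square$

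**Lemma 2.2.** *Let $G:X\to L(X,Y)$ be $K$-monotone and $v$-hemicontinuous, $V$ closed and convex, and $D\subseteq V$ non-empty and bounded. Suppose that each $x\in V\setminus D$ admits $y\in D$ with $\langle Gx,y-x\rangle_Y\in-\operatorname{int}K$. Then $\operatorname{Sol}(G,V)\subseteq D$, and $\operatorname{Sol}(\lambda G,V)$ is non-empty, closed and convex for every $\lambda\in\Lambda$.*

*Proof.* The inclusion is immediate. Let $B$ be a closed ball containing $D$ in its interior. A monotone hemicontinuous variational inequality on a non-empty bounded closed convex subset of a reflexive space has a solution [11, 19]. Hence there is $x\in\operatorname{Sol}(\lambda G,V\cap B)$. The hypothesis forces $x\in D$. For $y\in V$, the point $x+t(y-x)$ therefore lies in $V\cap B$ for small $t>0$, and so $x\in\operatorname{Sol}(\lambda G,V)$. By Minty's lemma this solution set is the intersection of $V$ with the closed convex sets $\{x\mid\langle\lambda Gy,y-x\rangle\ge0\}$, $y\in V$. $\square$

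The next lemma passes to the limit under pointwise convergence of the operators, even when the sets move.

**Lemma 2.3.** *Let $V_n,V\subseteq X$ be convex, and let every point of $V$ be the norm limit of a sequence of points $y_n\in V_n$. Let $G_n:X\to L(X,Y)$ be $K$-monotone, let $G$ be $v$-hemicontinuous, and let $G_ny\to Gy$ in $L(X,Y)$ for every $y\in X$. Suppose that $x_n\in\operatorname{Sol}(G_n,V_n)$, $x_n\rightharpoonup x\in V$, and*
$$|\langle Gy,x_n-x\rangle_Y|_e\to0\quad\text{for all }y\in V. \tag{2.1}$$
*Then $x\in\operatorname{Sol}(G,V)$.*

*Proof.* By Lemma 2.1 there are $\lambda_n\in\Lambda$ such that $p_n:=\lambda_nG_nx_n$ is non-negative on $V_n-x_n$. We first show that $\{p_n\}$ is bounded, adapting the usual proof of local boundedness of monotone operators [19].

Choose $w_n\in V_n$ with $w_n\to x$. For each $h\in X$, monotonicity gives
$$\langle p_n,x+h-x_n\rangle\le\langle\lambda_nG_n(x+h),x+h-x_n\rangle\le m_h$$
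with $m_h\ge0$ independent of $n$. Since $\langle p_n,x_n-w_n\rangle\le0$, we obtain
$$\langle p_n,h\rangle\le m_h+\|p_n\|\,\|w_n-x\|.$$
Thus the functionals $p_n/(1+\|p_n\|\|w_n-x\|)$ are pointwise bounded. By the uniform boundedness principle, $\|p_n\|\le m(1+\|p_n\|\|w_n-x\|)$ for some $m$. Hence $\|p_n\|\le2m$ for large $n$.

Now let $y\in V$ and choose $y_n\in V_n$ with $y_n\to y$. Then
$$\xi(\langle G_ny,y-x_n\rangle_Y)\ge\langle\lambda_nG_ny,y-x_n\rangle\ge\langle p_n,y-x_n\rangle\ge\langle p_n,y-y_n\rangle\to0.$$
By (2.1) and $G_ny\to Gy$, the left side tends to $\xi(\langle Gy,y-x\rangle_Y)$, which is therefore non-negative. Replace $y$ by $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. This gives $\xi(\langle Gx,y-x\rangle_Y)\ge0$. $\square$

We also use four known results.

**Theorem 2.1.**

1. (Troyanski [18]) *Every reflexive space has an equivalent norm that is Fréchet differentiable away from the origin.*
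2. (Davis, Figiel, Johnson and Pełczyński [5]) *Every weakly compact subset of a Banach space lies in the image of the unit ball of a reflexive space under a bounded linear operator.*
3. (Asplund [1]) *A continuous convex function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set.*
4. (Kluge, see [17, Theorem 2.1]) *A mapping $\Gamma:C\rightrightarrows C$ with non-empty closed convex values, bounded range and weakly sequentially closed graph has a fixed point.*

## 3. Existence results for the inverse problem

Our only assumption on the regularization is the following.

- **(R)** $A$ is a non-empty subset of a Banach space $L$, and all sublevel sets of $R:A\to\mathbb R$ are compact in $L$.

Parameters always converge in the norm of $L$. By (R), the function $R$ is lower semicontinuous and bounded below. The assumptions (R0)–(R2) of [12] imply (R), since they make the sublevel sets closed in $L$ and bounded in a space compactly embedded in $L$.

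Let $\mathcal G:=\{(a,x)\mid a\in A,\ x\in\mathcal S(a)\}$. An *optimal pair* for $(z,\kappa)$ is a minimizer of $\frac12\|x-z\|_Z^2+\kappa R(a)$ over $\mathcal G$. Its first component minimizes $J_\kappa$. The next proposition is the classical argument for Tikhonov regularization [7], written for a set-valued solution mapping.

**Proposition 3.1.** *Assume (R), $\mathcal G\ne\emptyset$, and*

- **(S)** *if $(a_n,x_n)\in\mathcal G$, $a_n\to a\in A$ and $\{x_n\}$ is bounded in $Z$, then a subsequence of $\{x_n\}$ converges weakly in $X$ to a point of $\mathcal S(a)$.*

*Then the following hold.*

1. *An optimal pair exists for all $z\in Z$ and $\kappa>0$. The infimum in (1.3) is attained whenever $\mathcal S(a)\neq\emptyset$.*
2. *Let $z_n\to z$ and let $(a_n,x_n)$ be optimal for $(z_n,\kappa)$. Then, along a subsequence, $a_n\to a$ and $x_n\rightharpoonup x$, where $(a,x)$ is optimal for $(z,\kappa)$.*
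3. *Suppose that $A_z:=\{b\in A\mid z\in\mathcal S(b)\}$ is non-empty. Let $\kappa_n\to0$ and $\|z_n-z\|_Z^2/\kappa_n\to0$, and let $(a_n,x_n)$ be optimal for $(z_n,\kappa_n)$. Then $x_n\to z$ in $Z$, and a subsequence of $\{a_n\}$ converges to a minimizer of $R$ on $A_z$.*

*Proof.* Consider a sequence in $\mathcal G$ along which $R(a_n)$ and $\|x_n\|_Z$ are bounded. By (R) and (S), a subsequence satisfies $a_n\to a$ and $x_n\rightharpoonup x$ with $(a,x)\in\mathcal G$. Along it,
$$R(a)\le\liminf R(a_n),\qquad\|x-z\|_Z\le\liminf\|x_n-z_n\|_Z\quad\text{whenever }z_n\to z.$$
Applying this to minimizing sequences proves 1.

In 2 (with $\kappa_n=\kappa$) and in 3, we have
$$\tfrac12\|x_n-z_n\|_Z^2+\kappa_nR(a_n)\le\tfrac12\|y-z_n\|_Z^2+\kappa_nR(b)\quad\text{for all }(b,y)\in\mathcal G.$$
In case 2 this gives the required bounds, and passing to the limit gives optimality. In case 3, take $y=z$ and $b\in A_z$. We obtain $x_n\to z$ in $Z$ and $\limsup R(a_n)\le R(b)$. The limit pair thus has $x=z$ and $R(a)\le R(b)$ for every $b\in A_z$. $\square$

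### 3.1. Identification in vector variational inequalities

In this subsection $\mathcal S(a)=\operatorname{Sol}(F(a,\cdot),C)$. A *monotone model* is a triple $(A,R,F)$ satisfying (R) and

- **(F)** $F(a,\cdot)$ is $K$-monotone and $v$-hemicontinuous for every $a\in A$, and $F(\cdot,y):A\to L(X,Y)$ is continuous for every $y\in X$.

The model is *feasible* if $\mathcal G\neq\emptyset$. It is *uniformly coercive* if there is a non-empty bounded set $D\subseteq C$ such that, for all $a\in A$ and $x\in C\setminus D$, some $y\in D$ satisfies $\langle F(a,x),y-x\rangle_Y\in-\operatorname{int}K$. If $C$ is bounded, every model is uniformly coercive, with $D=C$.

**Theorem 3.1.** *Let $X,Y,Z,K,C$ satisfy (A1).*

*(a) The functional $J_\kappa$ has a minimizer for every uniformly coercive monotone model, every $z\in Z$ and every $\kappa>0$ if and only if (C1) holds.*

*(b) The functional $J_\kappa$ has a minimizer for every feasible monotone model, every $z\in Z$ and every $\kappa>0$ if and only if (C1) and (C2) hold.*

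*In both cases the stated conditions imply all conclusions of Proposition 3.1.*

A compact set satisfies (C1), so [12, Theorem 3.1] is a special case. The "if" parts follow from Theorem 3.2 and the "only if" parts from Theorem 3.3. For sufficiency, (C1) is needed only for the operators that occur in the model.

**Theorem 3.2.** *Let $(A,R,F)$ be a monotone model such that $F(a,y)$ is $K$-completely continuous on $C$ for all $a\in A$ and $y\in C$. Assume one of the following:*

*(i) the model is uniformly coercive;*

*(ii) the model is feasible and (C2) holds.*

*Then the conclusions of Proposition 3.1 hold. In case (i), every $\mathcal S(a)$ is non-empty.*

*Proof.* In case (i), Lemmas 2.1 and 2.2 give $\emptyset\neq\mathcal S(a)\subseteq D$ for all $a$. In both cases, therefore, $\mathcal G\ne\emptyset$, and a sequence $\{x_n\}$ as in (S) is bounded in $X$. A subsequence converges weakly to some $x\in C$. Lemma 2.3, with $V_n=V=C$, $G_n=F(a_n,\cdot)$ and $G=F(a,\cdot)$, gives $x\in\mathcal S(a)$. Hence (S) holds. $\square$

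**Theorem 3.3.** *Suppose that (C1) or (C2) fails, and let $\kappa>0$. Put $A=[0,1]$ and $R(a)=|a|$. Then there are $x_0\in C$ and a continuous mapping $F:\mathbb R\times X\to L(X,Y)$ such that:*

*(i) each $F(a,\cdot)$ is $K$-monotone and is the Fréchet derivative of a $K$-convex mapping;*

*(ii) each $\mathcal S(a)$ is non-empty and bounded;*

*(iii) for $z=x_0$, the functional $J_\kappa$ has no minimizer on $A$.*

*If (C1) fails, one can achieve in addition:*

*(iv) the model is uniformly coercive;*

*(v) if $X$ is a Hilbert space, then $F(a,\cdot)$ is Lipschitz uniformly in $a$, and there is $c>0$ with $\langle F(a,x)-F(a,y),x-y\rangle_Y\in c\|x-y\|^2e+K$ for all $a,x,y$;*

*(vi) if the embedding of $X$ in $Z$ is compact, then $J_\kappa$ has no minimizer for any $z$ in some ball of $Z$ around $x_0$.*

These data also satisfy (R0)–(R2) of [12], with all parameter spaces equal to $\mathbb R$. In the construction, all solutions for $a=0$ lie near a point $v\neq x_0$. For a sequence of parameters tending to $0$, however, there are solutions $u_n$ that are near $x_0$ in $Z$.

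*Proof.* By Theorem 2.1(1), we may assume that $q:=\frac12\|\cdot\|^2$ is Fréchet differentiable on $X$. In a Hilbert space we keep the given norm. Being convex, $q$ is then continuously differentiable, and $\langle q'(x),x\rangle=\|x\|^2$.

If (C1) fails, let $x_0$ be the weak limit of a sequence violating it. Otherwise let $x_0\in C$ be arbitrary. After a translation, $x_0=0$. The set $C$ is not a singleton, so we can fix $v\in C\setminus\{0\}$ and $\phi\in X^*$ with $\phi(v)=1$. Put
$$Px:=x-\phi(x)v,\qquad\rho:=\|v\|_Z/5>0.$$
The proof has four parts.

**(I). The sequences.** We construct $u_n\in C$, $g_n\in X^*$, $\lambda_n\in\Lambda$ and $T\in L(X,Y)$ such that
$$\|u_n\|_Z\le\rho,\qquad g_n(u_n)=1,\qquad Tv=0,\qquad r_n:=g_n-\lambda_n\circ T\to0, \tag{3.1}$$
$$g_n\rightharpoonup0,\qquad\|u_n\|\,g_n\rightharpoonup0,\qquad\|g_n\|\,u_n\rightharpoonup0. \tag{3.2}$$
If (C1) fails, $\{u_n\}$ will be bounded in $X$. We pass to subsequences without relabelling.

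*Suppose that (C1) fails.* Then there are $T_0\in L(X,Y)$, $\delta>0$, $\lambda_n\in\Lambda$ and $x_n\rightharpoonup0$ in $C$ with $|\lambda_n(T_0x_n)|\ge2\delta$. Changing the sign of $T_0$ if necessary, we may assume $\lambda_n(T_0x_n)\ge2\delta$. The functionals $f_n:=\lambda_n\circ T_0\circ P$ are bounded, so we may assume $f_n\rightharpoonup f$. Then $f(v)=0$ and, after discarding finitely many terms,
$$\beta_n:=(f_n-f)(x_n)=\lambda_n(T_0x_n)-\phi(x_n)\lambda_n(T_0v)-f(x_n)\ge\delta.$$
Choose $\gamma\in(0,\delta]$ with $\gamma\sup_n\|x_n\|_Z\le\rho\delta$, and set
$$u_n:=\frac{\gamma}{\beta_n}x_n,\qquad g_n:=\frac{f_n-f}{\gamma},\qquad Tx:=\frac{T_0Px-f(x)e}{\gamma}.$$
By convexity $u_n\in C$, and (3.1) holds with $r_n=0$. Both $\{u_n\}$ and $\{g_n\}$ are weakly null, hence bounded, which gives (3.2).

*Suppose that (C1) holds and (C2) fails.* Take $x_n\in C$ bounded in $Z$ with $1\le\|x_n\|\to\infty$, and put $u_n:=x_n/\|x_n\|^{1/2}\in C$. Then $\|u_n\|\to\infty$ and $\|u_n\|_Z\to0$, so we may assume $\|u_n\|_Z\le\rho$. The unit vectors $w_n:=u_n/\|u_n\|$ tend to $0$ in $Z$. Since $X$ is reflexive and the embedding is injective, $w_n\rightharpoonup0$ in $X$.

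Choose $f_n\in X^*$ with $\|f_n\|=f_n(w_n)=1$. We may assume $f_n\rightharpoonup f$ and $(f_n-f)(w_n)\ge\frac12$. Set
$$h_n:=\frac{f_n-f}{(f_n-f)(w_n)},\qquad g_n:=\frac{h_n}{\|u_n\|},\qquad T:=0,$$
and let $\lambda_n\in\Lambda$ be arbitrary. Then $g_n(u_n)=1$ and $g_n\to0$. Moreover, $\|u_n\|g_n=h_n\rightharpoonup0$ and $\|g_n\|u_n=\|h_n\|w_n\rightharpoonup0$. So (3.1) and (3.2) hold again.

In both cases define $Q_nx:=x-g_n(x)u_n$. By (3.1) and (3.2),
$$Q_nu_n=0,\qquad Q_nx\to x\quad(x\in X),\qquad Q_n^*p=p-p(u_n)g_n\to p\quad(p\in X^*). \tag{3.3}$$
In particular, $\sup_n\|Q_n\|<\infty$. We also put $u_\infty:=0$, $g_\infty:=r_\infty:=0$ and $Q_\infty:=\mathrm{Id}$.

**(II). The potentials.** Define
$$\theta(s,t):=\tfrac12(s-1)^2+10t^2+2\sin(s/2)\sin^2(\pi t/2).$$
Then
$$\theta_s=s-1+\cos(s/2)\sin^2(\pi t/2),\qquad\theta_t=20t+\pi\sin(s/2)\sin(\pi t),$$
and hence
$$\nabla\theta(s,0)=(s-1,0),\qquad\nabla\theta(0,1)=(0,20). \tag{3.4}$$
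The second derivatives are bounded, with $\theta_{ss}\ge\frac12$, $|\theta_{st}|\le\frac\pi2$ and $\theta_{tt}\ge20-\pi^2$. Since $\frac14(20-\pi^2-\frac14)>\frac{\pi^2}4$, the Hessian of $\theta$ is at least $\frac14$ times the identity.

Let $M\ge1$ be a constant, to be fixed in (III). For $n\in\mathbb N\cup\{\infty\}$, define the convex $C^1$ function
$$\psi_n(x):=\theta\big(\phi(Q_nx),g_n(x)\big)+Mq(PQ_nx)-20r_n(x).$$
In particular, $\psi_\infty(x)=\frac12(\phi(x)-1)^2+Mq(Px)$. With $\theta_s,\theta_t$ evaluated at $(\phi(Q_nx),g_n(x))$, we have
$$\psi_n'(x)=Q_n^*\big[\theta_s\,\phi+MP^*q'(PQ_nx)\big]+\theta_t\,g_n-20r_n. \tag{3.5}$$
We need three properties of these derivatives.

First, (3.1), (3.3) and (3.4) give
$$\psi_n'(u_n)=20g_n-20r_n=20\,\lambda_n\circ T\qquad(n\in\mathbb N). \tag{3.6}$$

Second,
$$\psi_n'(x)\to\psi_\infty'(y)\ \text{ in }X^*\quad\text{as }n\to\infty\text{ and }x\to y. \tag{3.7}$$
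Indeed, $g_n(x)\to0$ and $Q_nx\to y$. By (3.4), the bracket in (3.5) converges in norm to $\psi_\infty'(y)$. By (3.3), so does its image under $Q_n^*$. The remaining terms tend to $0$, because $\theta_t\to0$, $\{g_n\}$ is bounded and $r_n\to0$.

Third, every $h\in X$ decomposes as $h=PQ_nh+\phi(Q_nh)v+g_n(h)u_n$. The Hessian bound and the Cauchy–Schwarz inequality give
$$\langle\psi_n'(h)-\psi_n'(0),h\rangle\ge\tfrac14\big(\phi(Q_nh)^2+g_n(h)^2+\|PQ_nh\|^2\big)\ge c_n\|h\|^2, \tag{3.8}$$
where $c_n:=\frac14(1+\|v\|^2+\|u_n\|^2)^{-1}$. Moreover, $\psi_n'(0)=-Q_n^*\phi-20r_n$ is bounded in $n$.

If $X$ is a Hilbert space, then $q'$ is linear. In that case (3.8) also holds with $\psi_n'(y+h)-\psi_n'(y)$ on the left, for any $y\in X$. Furthermore, (3.5) then shows that the $\psi_n'$ have a common Lipschitz constant.

**(III). The vector inequalities.** For $\sigma\in[n,n+1]$, $n\ge1$, put
$$\psi_\sigma:=(n+1-\sigma)\psi_n+(\sigma-n)\psi_{n+1},$$
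and interpolate $c_\sigma$ in the same way. For $\sigma\in[1,\infty]$, let $F_\sigma$ be the derivative of the $K$-convex mapping $x\mapsto\psi_\sigma(x)e-20Tx$, that is,
$$\langle F_\sigma x,h\rangle_Y=\langle\psi_\sigma'(x),h\rangle e-20Th.$$
Each $F_\sigma$ is $K$-monotone. By (3.7), the mapping $(\sigma,x)\mapsto F_\sigma x$ is continuous on $[1,\infty]\times X$. Write $S_\sigma:=\operatorname{Sol}(F_\sigma,C)$.

Choose $\ell>0$, independent of $M$, with $|20Th|_e\le\ell\|h\|$ for all $h$. Put $\ell':=\ell+\sup_{n\le\infty}\|\psi_n'(0)\|$. By (3.8),
$$\xi(\langle F_\sigma x,0-x\rangle_Y)\le-c_\sigma\|x\|^2+\ell'\|x\|<0\quad\text{if }\|x\|>\ell'/c_\sigma. \tag{3.9}$$
By Lemmas 2.1 and 2.2, every $S_\sigma$ is non-empty and bounded. If (C1) fails, then $\{u_n\}$ is bounded and $\inf_\sigma c_\sigma>0$. In that case (3.9) gives uniform coercivity, and the last paragraph of (II) gives the properties in (v) for the family $F_\sigma$.

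By (3.6), $\lambda_n\circ F_nu_n=0$. Hence
$$u_n\in S_n\qquad(n\in\mathbb N). \tag{3.10}$$
Now let $x\in S_\infty$ and test with $v$. Since $Pv=0$ and $T(v-x)=-TPx$,
$$0\le\xi(\langle F_\infty x,v-x\rangle_Y)\le-(\phi(x)-1)^2-M\|Px\|^2+\ell\|Px\|.$$
Thus $\|Px\|\le\ell/M$ and $|\phi(x)-1|\le\ell/\sqrt M$. As $x-v=Px+(\phi(x)-1)v$, we can fix $M$ so large that
$$\|x-v\|_Z\le\rho\quad\text{for all }x\in S_\infty. \tag{3.11}$$

**(IV). The parametrization.** We choose it so that no intermediate parameter is optimal. For $1\le\sigma<\infty$ and $\|z\|_Z\le\rho$, put
$$W_\sigma:=\bigcup_{\sigma\le\tau<\infty}S_\tau,\qquad d_\sigma(z):=\tfrac12\operatorname{dist}_Z(z,W_\sigma)^2.$$
The numbers $d_\sigma(z)$ are non-decreasing in $\sigma$; let $d_*(z)$ be their limit. From (3.1), (3.10), (3.11) and $\|v\|_Z=5\rho$, we get
$$d_*(z)\le2\rho^2<\tfrac92\rho^2\le\tfrac12\operatorname{dist}_Z(z,S_\infty)^2. \tag{3.12}$$

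Let $U:=\{z\in Z\mid\|z\|_Z\le\rho\}$ if (C1) fails and the embedding is compact, and let $U:=\{0\}$ otherwise. We claim that the non-increasing function
$$\varepsilon(\sigma):=\sup_{z\in U}\big(d_*(z)-d_\sigma(z)\big)$$
tends to $0$. This is clear if $U=\{0\}$. In the other case $W_1$ is bounded in $X$, so the $Z$-closures of the $W_\sigma$ are nested non-empty compact sets. They converge to their intersection in the Hausdorff metric. The distance functions therefore converge uniformly. They are bounded by $2\rho$ on $U$, and the claim follows.

Choose an integer $m\ge1$ with $\varepsilon(m)<\kappa/2$. Define
$$\alpha(m):=1,\qquad\alpha(n+1):=\frac{\varepsilon(n)}\kappa+\frac1{n+1}\quad(n\ge m),\qquad\alpha(\infty):=0,$$
and interpolate linearly between integers. Then $\alpha:[m,\infty]\to[0,1]$ is a decreasing homeomorphism. For $\sigma\in[n,n+1]$ with $n\ge m$,
$$\kappa\alpha(\sigma)\ge\kappa\alpha(n+1)>\varepsilon(n)\ge\varepsilon(\sigma). \tag{3.13}$$
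Set $F(\alpha(\sigma),\cdot):=F_\sigma$, and extend $F$ constantly in $a$ on both sides of $[0,1]$. Assertions (i), (ii), (iv) and (v) follow from (III).

Let $z\in U$. For finite $\sigma\ge m$, inequality (3.13) gives
$$J_\kappa(\alpha(\sigma))\ge d_\sigma(z)+\kappa\alpha(\sigma)>d_*(z).$$
By (3.12), also $J_\kappa(0)>d_*(z)$. On the other hand,
$$\inf_AJ_\kappa\le\inf_{\sigma\le\tau<\infty}J_\kappa(\alpha(\tau))\le d_\sigma(z)+\kappa\alpha(\sigma)\to d_*(z)\quad\text{as }\sigma\to\infty.$$
So the infimum equals $d_*(z)$ and is not attained. This proves (iii) and (vi). $\square$

Theorem 3.1 is now proved. It also determines the ordered spaces in which coercivity can always replace compactness.

**Corollary 3.1.** *For $Y$ and $K$ as in (A1), the following are equivalent.*

*(i) For all $X,Z,C$ satisfying (A1), every uniformly coercive monotone model, and all $z\in Z$ and $\kappa>0$, the functional $J_\kappa$ has a minimizer.*

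*(ii) Every weakly null sequence $\{y_n\}\subseteq Y$ satisfies $|y_n|_e\to0$.*

*If $K$ is normal, both are equivalent to the Schur property of $Y$.*

*Proof.* Condition (ii) implies (C1), and hence (i). Conversely, suppose that $y_n\rightharpoonup0$ and $|y_n|_e\ge\delta>0$. By Theorem 2.1(2), there are a reflexive space $X$, an operator $T\in L(X,Y)$ and points $x_n$ in the closed unit ball $C$ of $X$ with $Tx_n=y_n$. Along a subsequence, $x_n\rightharpoonup x$, and then $Tx=0$. Thus (C1) fails, and Theorem 3.1(a) with $Z=X$ shows that (i) fails. For normal $K$, the seminorm $|\cdot|_e$ is an equivalent norm. $\square$

**Remark 3.1.** Condition (C1) holds for every $C$ if $Y$ is finite-dimensional or $Y=\ell^1$. If moreover $Z=X$, every feasible monotone model has an optimal pair, with no compactness or coercivity assumption on the direct problem.

In contrast, let $C$ be the unit ball of $X=\ell^2$, and let $Y=\ell^\infty$ carry its usual cone. The inclusion operator and the unit vectors violate (C1). Hence "compact" cannot be replaced by "weakly compact" in [12, Theorem 3.1], even for Lipschitz and strongly monotone operators.

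The compactness of the embedding in Theorem 3.3(vi) cannot simply be dropped. This follows from the differentiability method for generic existence of [1, 6].

**Proposition 3.2.** *Let $Z=X$ be a Hilbert space, and let $Y,K,C$ be as in (A1). For every feasible monotone model and every $\kappa>0$, an optimal pair exists for all $z$ in a dense $G_\delta$ subset of $X$.*

*Proof.* The function
$$\Pi(z):=\sup_{(a,x)\in\mathcal G}\big[\langle x,z\rangle-\tfrac12\|x\|^2-\kappa R(a)\big]$$
is convex, finite and bounded above by $\frac12\|z\|^2-\kappa\inf R$. It is therefore continuous. By Theorem 2.1(3), it suffices to consider a point $z$ where $\Pi$ is Fréchet differentiable.

Let $(a_n,x_n)\in\mathcal G$ be a minimizing sequence for $(z,\kappa)$, with errors $\epsilon_n\to0$. Then $\Pi(z+h)-\Pi(z)\ge\langle x_n,h\rangle-\epsilon_n$ for all $h$. Taking the supremum over $\|h\|=t$ gives
$$t\|x_n-\nabla\Pi(z)\|\le\epsilon_n+o(t),$$
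where the term $o(t)$ does not depend on $n$. Hence $x_n\to x:=\nabla\Pi(z)$. By (R), we may assume $a_n\to a\in A$. Norm convergence implies (2.1), so $x\in\mathcal S(a)$ by Lemma 2.3. Since $R$ is lower semicontinuous, $(a,x)$ is optimal. $\square$

### 3.2. Identification in vector quasi-variational inequalities

Now let $\mathcal S(a)$ be the solution set of (1.2). We allow $F$ to be semimonotone in the spirit of [2], which also covers the non-monotone results of [12].

- **(A2)** $F(a,x)=\Phi(a,x,x)$ on $A\times C$, where $\Phi:A\times C\times X\to L(X,Y)$ is $K$-monotone and $v$-hemicontinuous in its last argument. The values of $E$ are non-empty, closed and convex. Whenever $a_n\to a$ in $A$ and $w_n\rightharpoonup w$ in $C$:
  1. $\Phi(a_n,w_n,y)\to\Phi(a,w,y)$ for every $y\in X$;
  2. every point of $E(a,w)$ is the norm limit of a sequence $y_n\in E(a_n,w_n)$;
  3. if $y_n\in E(a_n,w_n)$ and $y_n\rightharpoonup y$, then $y\in E(a,w)$.

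Conditions 2 and 3 express weak Mosco continuity of $E$. We call $(\Phi,E)$ *uniformly coercive* if there is a bounded set $D\subseteq C$ with the following property for all $(a,w)\in A\times C$: the set $D\cap E(a,w)$ is non-empty, and each $x\in E(a,w)\setminus D$ admits $y\in D\cap E(a,w)$ with $\langle\Phi(a,w,x),y-x\rangle_Y\in-\operatorname{int}K$.

**Theorem 3.4.** *Assume (A1), (A2) and (R). Let $\Phi(a,w,y)$ be $K$-completely continuous on $C$ for all $a\in A$ and $w,y\in C$. Assume one of the following:*

*(i) $(\Phi,E)$ is uniformly coercive;*

*(ii) $\mathcal G\neq\emptyset$ and (C2) holds.*

*Then the conclusions of Proposition 3.1 hold for (1.2). In case (i), every $\mathcal S(a)$ is non-empty.*

*Consequently, both equivalences of Theorem 3.1 remain true for the class of all problems (1.2) satisfying (A2) and (R).*

*Proof.* **(I).** Assume (i), and fix $a\in A$ and $\lambda\in\Lambda$. By Lemmas 2.1 and 2.2,
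$$\Gamma(w):=\operatorname{Sol}\big(\lambda\Phi(a,w,\cdot),E(a,w)\big)$$
is a non-empty closed convex subset of $D$ for every $w\in C$. Suppose that $w_n\rightharpoonup w$, $x_n\in\Gamma(w_n)$ and $x_n\rightharpoonup x$. Then $x\in E(a,w)$ by (A2). The scalar case of Lemma 2.3, in which (2.1) is automatic, gives $x\in\Gamma(w)$. By Theorem 2.1(4), $\Gamma$ has a fixed point, and this point lies in $\mathcal S(a)$. Coercivity with $w=x$ also gives $\mathcal S(a)\subseteq D$.

**(II).** In either case, a sequence $\{x_n\}$ as in (S) is bounded in $X$, so we may assume $x_n\rightharpoonup x\in C$. By (A2), $x\in E(a,x)$. Apply Lemma 2.3 with
$$G_n=\Phi(a_n,x_n,\cdot),\quad G=\Phi(a,x,\cdot),\quad V_n=E(a_n,x_n),\quad V=E(a,x).$$
This gives $x\in\mathcal S(a)$, so Proposition 3.1 applies.

**(III).** The necessity statements carry over because the class contains all monotone models, with $E\equiv C$ and $\Phi(a,w,x)=F(a,x)$. $\square$

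**Remark 3.2.** On a compact set $C$, weak and norm convergence of sequences coincide. The choices $\Phi(a,w,x)=F(a,w)$ and $D=C$ therefore recover Theorems 3.2 and 3.3 of [12].

The hypotheses of [12, Theorem 3.3] in fact force $E$ to be constant. Each set $\{x\in C\mid y\in E(x)\}$ is open by assumption and closed by upper semicontinuity, and $C$ is connected. Assumption (A2) does allow the constraints to move.

## 4. Application to the Markowitz portfolio problem

Section 4 of [12] treats the Markowitz model [16] with finitely many assets and no short sales. We allow short sales, a continuum of assets $s\in[0,1]$, and a continuum of market scenarios $\omega\in[0,1]$. Let
$$X=Z=L^2(0,1),\qquad C=\Big\{x\in X\ \Big|\ \int_0^1x(s)\,ds=1\Big\},\qquad Y=\mathcal C([0,1];\mathbb R^2).$$
Let $K$ be the cone of componentwise non-negative functions, and let $e\equiv(1,1)$.

A parameter is a triple $a=(\mu,\nu,k)$ in $L:=\mathcal C([0,1]^2)^2\times\mathcal C([0,1]^3)$. In scenario $\omega$, the expected return is $\mu_\omega:=\mu(\omega,\cdot)$ and the covariance operator is
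$$(\Sigma_\omega x)(s):=\nu(\omega,s)x(s)+\int_0^1k(\omega,s,t)x(t)\,dt.$$
The derivative of the return–risk mapping $x\mapsto\big(-\langle\mu_\omega,x\rangle,\langle\Sigma_\omega x,x\rangle\big)_\omega$, for symmetric kernels, is
$$\langle F(a,x),h\rangle_Y(\omega):=\big(-\langle\mu_\omega,h\rangle,\ 2\langle\Sigma_\omega x,h\rangle\big). \tag{4.1}$$

Fix a closed subset of $L$ on which $\nu\ge0$ and every kernel $k(\omega,\cdot,\cdot)$ is symmetric and positive semidefinite. Let $A$ consist of its Lipschitz elements. Suppose that $A$ contains a prior estimate $a^0=(\mu^0,\nu^0,k^0)$ with $\nu^0>0$, and put
$$R(a):=\|a-a^0\|_L+\operatorname{Lip}(a-a^0).$$

**Theorem 4.1.** *With these data, all conclusions of Proposition 3.1 hold for the vector variational inequality defined by (4.1).*

*Proof.* Condition (R) follows from the Arzelà–Ascoli theorem and the lower semicontinuity of the Lipschitz constant. The mapping $F$ is continuous. It is $K$-monotone in $x$ because each $\Sigma_\omega$ is positive semidefinite.

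For fixed $(a,x)$, the mappings $\omega\mapsto\mu_\omega$ and $\omega\mapsto\Sigma_\omega x$ are continuous into $X$, so their ranges are compact. A weakly null sequence converges to zero uniformly on compact sets of functionals. Hence $F(a,x)$ is $K$-completely continuous on $C$.

For $a=a^0$, the function $x\mapsto\langle\Sigma_0x,x\rangle$ is continuous and strongly convex, so it has a minimizer on $C$. This minimizer lies in $\mathcal S(a^0)$ by Lemma 2.1, with $\lambda$ the evaluation of the second component at $\omega=0$. Finally, (C2) holds because $Z=X$. Theorem 3.2(ii) applies. $\square$

This example is in general not coercive. Take $a=a^0$ and suppose that $\mu_0=\mu^0(0,\cdot)$ is not constant. For $t\ge0$, the minimizer $x_t$ of $\langle\Sigma_0x,x\rangle-t\langle\mu_0,x\rangle$ over $C$ belongs to $\mathcal S(a^0)$ by Lemma 2.1. It satisfies $2\langle\Sigma_0x_t,h\rangle=t\langle\mu_0,h\rangle$ for all $h$ of mean zero. Hence $\|x_t\|\to\infty$ as $t\to\infty$, and $\mathcal S(a^0)$ is unbounded.

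## 5. Conclusion

For monotone vector variational inequalities in reflexive spaces, uniform coercivity can replace the compactness assumption of [12] exactly under (C1). Feasibility alone suffices exactly under (C1) and (C2). The same criteria govern the quasi-variational problems satisfying (A2).

The necessity statements concern whole classes of models. An individual model may be solvable when the conditions fail, as Theorem 3.2 and Proposition 3.2 show. It remains open to characterize, for general observation spaces, when every model is solvable for a dense set of data.
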